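# Asymptotically Periodic and Optimal Service under RSG Scheduling in Large Multi-Cell Fading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regular Service Guarantee (RSG) Algorithm of Li, Li and Eryilmaz schedules links by a weighted sum of queue length and time-since-last-service (TSLS). Its known regularity guarantee leaves a factor of two even in symmetric single-hop networks. We close this gap for large networks without changing the algorithm. We consider a fixed number of cells under arbitrary interference constraints, with many links per cell and Bernoulli arrivals at a load bounded away from capacity. Channels are ON-OFF, and fading must occasionally leave each cell uncontested, which is automatic for a single cell. The links may all have different, but comparable, weights and arrival rates.

Let the number of links $L$ grow with TSLS coefficient $\gamma=g/L$, and then let $g$ grow. We prove that, in every steady state, the normalized variance of the inter-service time vanishes for all but a vanishing fraction of the links. The service rates approach the proportionally fair allocation subject to the throughput requirements. With suitable weights, the algorithm asymptotically minimizes any comparably weighted sum of mean TSLS among stabilizing policies. Without fading and random arrivals, it can lose a factor arbitrarily close to two.

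## I. Introduction

Streaming applications need a scheduler that keeps queues stable and serves each user at nearly equal intervals. Li, Li and Eryilmaz [1] addressed both needs with the RSG Algorithm, a maximum-weight rule in which the weight of a link combines its queue length and its TSLS. They proved throughput optimality, and they bounded the service regularity within a factor of a lower bound. The factor is two in symmetric single-hop networks. Their simulations reach the lower bound in symmetric non-fading networks but not in asymmetric ones, and they left the right benchmark for the latter open. Later papers studied heavy-traffic delay [2] and dynamic flows [3].

A similar gap appears in work on the age of information, where the age of a source that always has a fresh update is its TSLS plus one. Drift arguments give constant-factor guarantees on a single channel [4], [5]. Under general interference, a randomized policy is within a factor of two of optimal [6], and an age-based policy with observed channels is within a factor of four [7]. Asymptotic optimality is known for Whittle's policy under a recurrence assumption [8] or with two classes [9], and for a threshold policy [10]. These asymptotic results concern finitely many classes of users, one shared resource, and no queues to stabilize. The main obstacle to such results is to exclude persistent oscillations of the many-user dynamics [11].

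For the RSG Algorithm such oscillations do exist when the traffic is deterministic. We show that random arrivals, acting through the queue lengths, remove them. The contributions are as follows.

- We show that, without fading and with constant arrivals, the RSG Algorithm can be almost twice as bad as another stabilizing policy, however many links there are (cf. Section III-A).
- For multi-cell networks with Bernoulli arrivals and non-degenerate ON-OFF fading, we determine the limiting service rate and mean TSLS of almost every link, and find that service becomes periodic (cf. Section III-B). No classes of identical links and no assumption on the limiting dynamics are needed.
- In the same networks, we show that a convex program gives the asymptotically exact optimum for asymmetric traffic, and that the RSG Algorithm with suitable weights attains it (cf. Section IV-A).

The proof uses the empirical-measure method for mean-field limits [14]. Its key step is inspired by the principle that noise prevents a monotone one-dimensional system from expanding exponentially [12], [13]. We prove the version that we need from scratch.

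## II. System Model

We use the slotted model of [1], with the $L$ links partitioned into $K$ *cells*. Link $l$ belongs to cell $k(l)$. In each slot, a cell schedules at most one link, and the set of active cells must lie in a family $\mathcal S$. This family contains all singletons and is closed under taking subsets, but is otherwise arbitrary.

The channel of link $l$ is $C_l[t]=H_{k(l)}[t]G_l[t]$, and the scheduler observes it. The vector $H[t]\in\{0,1\}^K$ describes fading common to a cell, and the $G_l[t]$ are Bernoulli variables. Arrivals $A_l[t]$ are Bernoulli with mean $\lambda_l$. The processes $H$, $G_l$ and $A_l$ are mutually independent and i.i.d. over time. Let $U_l[t]=1$ if link $l$ is scheduled while ON, and $U_l[t]=0$ otherwise. The queue length and the TSLS evolve as
$$Q_l[t+1]=(Q_l[t]+A_l[t]-U_l[t])^+,\qquad T_l[t+1]=(T_l[t]+1)(1-U_l[t]).$$

We keep $K$, $\mathcal S$, the law of $H$ and a constant $B\ge1$ fixed as $L$ grows. The letters $c,C$ denote positive constants that depend only on these data.

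**Assumption 1.** There is $c_0>0$ such that, for each cell $k$, with probability at least $c_0$ cell $k$ belongs to every maximal feasible set of ON cells.

This holds for every $\mathcal S$ if the cells have independent outages with probabilities in $(0,1)$, however small. It also holds for $K=1$ and $H\equiv1$, which covers the single-hop networks of [1] with or without ON-OFF fading.

Let $\mathcal R\subset[0,1]^K$ be the set of mean service vectors obtained by choosing, possibly at random, a feasible set of ON cells for each value of $H$. Put $h(p)=\max_{r\in\mathcal R}\langle p,r\rangle$ and
$$\mathcal X=\Big\{x\ge\lambda:\ \Big(\sum_{l:k(l)=k}x_l\Big)_{k=1}^K\in\mathcal R\Big\}.$$
Each link also has two design parameters, $\alpha_l$ and $\beta_l$.

**Assumption 2.** Each cell has at least $L/B$ links. The numbers $\alpha_l$, $\beta_l$ and $L\lambda_l$ lie in $[1/B,B]$, and $\Pr\{G_l=1\}\ge1/B$. Finally, $(1+1/B)\lambda\in\mathcal X$.

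A *steady state* is any stationary distribution of the system, and bars denote steady-state variables. Let $\overline I_l$ be the inter-service time and $\mu_l=1/\mathbb E[\overline I_l]$ the service rate. If the queues are stable, then $\mu\in\mathcal X$. By [1, Lemma 1],
$$1+\frac{\operatorname{Var}(\overline I_l)}{(\mathbb E[\overline I_l])^2}=\mu_l\big(2\mathbb E[\overline T_l]+1\big).\tag{1}$$

Let $x^*$ maximize $\sum_l\beta_l\log x_l$ over $\mathcal X$. First-order optimality gives
$$\sum_l\beta_l\,x_l/x_l^*\le\sum_l\beta_l\qquad\text{for all }x\in\mathcal X.\tag{2}$$
If $x_l^*>\lambda_l$, then rate can be moved from $l$ to any link $l'$ in the same cell, so $\beta_l/x_l^*\ge\beta_{l'}/x_{l'}^*$. Some link in that cell has $x^*_{l'}\le B/L$. Hence $c\le Lx_l^*\le C$ for all $l$.

## III. The RSG Algorithm in Large Networks

**Definition 1 (RSG Algorithm [1]).** In each slot, choose a feasible schedule that maximizes
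$$\sum_l(\alpha_lQ_l[t]+\gamma\beta_lT_l[t])\,U_l[t].$$
Ties are broken by any fixed rule.

### A. Inefficiency without Randomness

In this subsection only, each link receives a constant amount $\lambda_l$ of traffic per slot. In the units of [1], this is one packet per slot on a link of rate $1/\lambda_l$.

**Proposition 1.** For every $\epsilon>0$ there are $K$ and $\mathcal S$ with the following property. Take no fading, $n$ links per cell, $\alpha_l=\beta_l=1$, and suitable equal constant arrivals at no more than half of capacity. For all large $n$ and every $\gamma>0$, the RSG Algorithm has a steady state in which $\sum_l\mathbb E[\overline T_l]$ is at least $2-\epsilon$ times its value under another stabilizing policy.

*Proof:* See Appendix A. ∎

The service rates can stay away from $x^*$ even in one non-fading cell. Take $\alpha_l=\beta_l=(1+1/L)^l$ and $\lambda_l=1/(2L)$. Under round robin in the order $1,\dots,L$, we have $Q_l=\lambda_lT_l$. The link whose turn has come has the largest weight, because $(1+1/L)^j(L-1-j)<L-1$ for $j\ge1$. Thus round robin is a steady state of the RSG Algorithm. It has equal rates, whereas $x_l^*$ is proportional to $\beta_l$.

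### B. Periodic Service under Random Arrivals

We return to Bernoulli arrivals and set $\gamma=g/L$ with $g\ge1$. Dividing the weights by $g$ gives
$$w_l=\beta_l(T_l/L+\kappa_lQ_l),\qquad \kappa_l=\frac{\alpha_l}{g\beta_l}.$$
Define $\bar\beta=L^{-1}\sum_l\beta_l$, $W=\max_lw_l$, and
$$Y=\mathbb E\Big[\sum_lw_lU_l\,\Big|\,Q,T\Big]-\sum_l\lambda_l\beta_l\kappa_lQ_l.$$

**Proposition 2.** Under Assumptions 1 and 2, for large $L$, we have $Y\ge cW$ in every state. Steady states exist, and each satisfies $\mathbb E[Y]\le\bar\beta+C/g$. In particular, $\mathbb E[\max_l\overline Q_l]\le Cg$.

*Proof:* This adapts the drift argument of [1]. See Appendix B. ∎

Our main result is the following.

**Theorem 1.** Under Assumptions 1 and 2, for every $\epsilon>0$ there is $g_0$ such that, for each $g\ge g_0$ and all $L\ge L_0(g,\epsilon)$, every steady state of the RSG Algorithm with $\gamma=g/L$ satisfies
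$$\frac1L\sum_{l=1}^L\left(\Big|\frac{\mu_l}{x_l^*}-1\Big|+\Big|2x_l^*\,\mathbb E[\overline T_l]-1\Big|\right)\le\epsilon.$$
The thresholds $g_0$ and $L_0$ are uniform over all link parameters allowed by Assumption 2.

The proof is given in Section IV-B.

## IV. Service Regularity Performance Analysis

### A. Lower Bound Analysis

Fix costs $\phi_l\in[1/B,B]$, and let $x^\circ$ minimize $\sum_l\phi_l/x_l$ over $\mathcal X$. By (1), every stabilizing policy satisfies, in steady state,
$$\sum_l\phi_l\,\mathbb E[\overline T_l]\ge\Phi\triangleq\frac12\sum_l\phi_l\Big(\frac1{x_l^\circ}-1\Big).\tag{3}$$
Bounds of this form appear in [4], [6]. Theorem 1 shows that this one is asymptotically exact.

**Corollary 1.** Under Assumptions 1 and 2, fix $\epsilon>0$, and take first $g$ and then $L$ large enough. In every steady state of the RSG Algorithm with $\gamma=g/L$:

1. All but $\epsilon L$ links have $\operatorname{Var}(\overline I_l)\le\epsilon(\mathbb E[\overline I_l])^2$.
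2. If $(1+\delta)\lambda\in\mathcal X$, then $\sum_l\beta_l\lambda_l\mathbb E[\overline T_l]\le\frac{1+\epsilon}{2(1+\delta)}\sum_l\beta_l$.
3. With the choice $\beta_l=\phi_l/(Lx_l^\circ)$, we have $\sum_l\phi_l\mathbb E[\overline T_l]\le(1+\epsilon)\Phi$.

*Proof:* Apply Theorem 1 with a smaller $\epsilon$. Part 1 follows from (1) and Markov's inequality. Part 2 follows from (2) with $x=(1+\delta)\lambda$.

For part 3, the exchange argument after (2) gives $c\le Lx_l^\circ\le C$, so Assumption 2 holds with a larger $B$. At $x^\circ$, the gradient of $\sum_l\beta_l\log x_l$ is a positive multiple of that of $-\sum_l\phi_l/x_l$. Hence $x^*=x^\circ$. ∎

Part 2 is asymptotically half of the bound that [1, Proposition 4] gives as $\gamma\to\infty$. Only part 3 requires the arrival rates and channel statistics to be known.

### B. Upper Bound Analysis

We first explain the idea. In a large cell, a link is served when its weight reaches a common threshold $p(t)$. Consecutive service times then satisfy $t_{j-1}=t_j-p(t_j)/\beta+\kappa Q$. A small delay of $t_{j-1}$ is therefore multiplied by $1/(1-p'(t_j)/\beta)$.

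Random arrivals prevent the product of these factors from growing exponentially. So $\log(1-p'/\beta)$ has a nearly nonnegative mean over services. The maximum-weight rule makes the mean of $p'$ over services nearly nonnegative too. Since the logarithm is strictly concave, both can hold only if $p'\approx0$.

To make this precise, fix $g$ and any sequence of stationary systems with $L\to\infty$. Measure time and TSLS in units of $L$ slots. The *record* of link $l$ consists of its queue-length path, its arrival times, its service times marked with its weight at each service, and its *label*
$$\xi=(k,\beta,\kappa,\lambda,x^*,\mu)=(k(l),\beta_l,\kappa_l,L\lambda_l,Lx_l^*,L\mu_l).$$

The empirical distribution $\mathcal M_L$ of the records will converge to a random measure $\mathcal M$. The *tagged link* is a record drawn from $\mathcal M$, and its weight is $w(t)=\beta(T(t)+\kappa Q(t))$. The *threshold* $p_k(t)$ is the $\mathcal M$-essential supremum of $w(t)$ over cell $k$. Put $D(t)=p_k(t)/\beta-\kappa Q(t)$. We write $\mathcal M[\cdot]$ for integration against $\mathcal M$, while $\mathbb E$ also averages over $\mathcal M$. We pass to a subsequence on which $\bar\beta$ converges, and use the same symbol for its limit.

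**Lemma 1.** Along a subsequence, $(\mathcal M_L,Y[0])$ converges in law to a pair $(\mathcal M,Y_\infty)$, and the law of $\mathcal M$ is invariant under time shifts. Each $p_k$ is lower semicontinuous, with $p_k\ge c$ and $\mathbb E[p_k(0)]\le C$. Almost surely:

(a) Given $\mathcal M$ and $\xi$, the arrivals of the tagged link form a Poisson process of rate $\lambda$ with respect to its own history.

(b) Under $\mathcal M$, services in cell $k$ have an intensity $r_k(t)\in[c_0,1]$.

(c) We have $w(t\pm)\le p_k(t)$ for all $t$. No two services of the tagged link coincide. If an arrival and a service coincide, the arrival counts first. The weight at a service time $t$ is at least $p_k(t)$.

(d) For almost every $t$, some maximizer of $\langle p(t),\cdot\rangle$ over $\mathcal R$ differs from $r(t)$, in each coordinate, by at most the total intensity of services that coincide with arrivals.

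(e) $Y_\infty\ge\mathcal M[\beta x^*D(0)]$.

*Proof:* See Appendix C. ∎

The threshold is not known to have bounded variation, so we compare it with a lower envelope. Let $b=B+1$ and
$$\underline p_k(t)=\min_{u\le t}\{p_k(u)+b(t-u)\}.$$
Let $\Delta=B/g$, which bounds the increase $\beta\kappa$ of a weight at an arrival.

**Lemma 2.** For large $g$, we have $\underline p_k\le p_k\le\underline p_k+\Delta$.

*Proof:* See Appendix D. ∎

The function $\underline p_k(t)-bt$ is nonincreasing, so $y_k\triangleq-\underline p_k'\ge-b$ exists almost everywhere. Let $O_k=\{t:p_k(t)>\underline p_k(t)\}$. Call a service *exceptional* if it coincides with an arrival or occurs in $O_k$, and *ordinary* otherwise. Let $\eta$ be the expected number of exceptional services of the tagged link per unit time. The next lemma is the main step.

**Lemma 3.** For large $g$,
$$\mathbb E\sum_{\text{ordinary }t\in[0,1]}\beta\log\Big(1+\frac{y_k(t)}\beta\Big)\ \ge\ \frac{\eta\log g}{B}-C\sqrt\eta.$$

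*Proof:* See Appendix E. ∎

**Lemma 4.** For large $g$ and every $k$, $\ \mathbb E\int_0^1(\underline p_k')^+dt\le C(\log g)^{-1/2}$.

*Proof:* In this proof, $\mathbb E$ also averages over $t\in[0,1]$. Let $r_k^o(t)$ be the intensity of ordinary services in cell $k$, and let $\eta(t)$ be the total intensity of exceptional services.

If $t$ lies in some $O_k$, then $\eta(t)\ge c_0$. Otherwise $p(t)=\underline p(t)$ and Lemma 1(d) applies. In both cases there is a maximizer $\tilde r(t)$ of $\langle\underline p(t),\cdot\rangle$ over $\mathcal R$ with $|r_k^o-\tilde r_k|\le C\eta(t)$. Since $\underline p>0$, Assumption 1 gives $\tilde r_k\ge c_0$.

If $F$ is an integrable stationary process and $F(t)-Ct$ is nonincreasing, then $\mathbb E[F']\ge\mathbb E[F(1)-F(0)]=0$. Taking $F=\underline p_k$ gives $\mathbb E|y_k|\le2b$. Now take $F=h(\underline p)$. The function $v\mapsto F(v)-\langle\underline p(v),\tilde r(t)\rangle$ has a minimum at $v=t$, so $F'=-\langle y,\tilde r\rangle$ almost everywhere. Hence
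$$\mathbb E\sum_k\tilde r_ky_k\le0.\tag{4}$$

Let $\psi(y)=2b\log(1+y/(2b))$ for $y\ge-b$. Then
$$\beta\log(1+y/\beta)\le\psi(y)\le y-c(y^-)^2,\qquad \mathbb E[\psi(y_k)^2]\le C.$$
Lemma 3, the Cauchy–Schwarz inequality and (4) give
$$\frac{\eta\log g}B-C\sqrt\eta\le\mathbb E\sum_kr^o_k\psi(y_k)\le\mathbb E\sum_k\tilde r_k\psi(y_k)+C\sqrt\eta\le-c\,\mathbb E\sum_k(y_k^-)^2+C\sqrt\eta.$$
It follows that $\sqrt\eta\le C/\log g$, and then that $\mathbb E(y_k^-)^2\le C/\log g$. ∎

*Proof of Theorem 1:* It suffices to bound the upper limit, along any subsequence as in Lemma 1, by a function of $g$ that tends to zero. We write $o(1)$ for such functions.

Let $M=(\log g)^{1/4}$, $\hat D=\sup_{[0,M]}D$ and $Z=x^*\hat D$. The quantity $\kappa Q$ falls by at most $C/g$ per service. Lemmas 2 and 4 therefore give $\mathbb E[\hat D-D(0)]\le C/M$. By Lemma 1(e), Proposition 2 and Fatou's lemma,
$$\mathbb E[\beta Z]\le\bar\beta+o(1).$$

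By Lemma 1(c), $T\le\hat D$ on $[0,M]$, so the tagged link is served at least $M/\hat D-1$ times in this interval. Given the label, the expected number of services is at most $\mu M$, again by Fatou's lemma. Thus
$$\mu/x^*\ge\mathbb E[1/Z\mid\xi]-C/M.\tag{5}$$
Applying (2) to the service rates now gives $\mathbb E[\beta/Z]\le\bar\beta+o(1)$. Adding the two bounds yields $\mathbb E[\beta(Z-1)^2/Z]=o(1)$. By Cauchy–Schwarz,
$$\mathbb E|Z-1|=o(1).\tag{6}$$

*Rates.* From (5), (6) and $1/Z\ge2-Z$, we get $\mathbb E(1-\mu/x^*)^+=o(1)$. This function of the label is bounded and continuous, so the estimate transfers to the finite systems. By (2), the $\beta$-weighted sum of $(\mu_l/x_l^*-1)^+$ is at most that of $(1-\mu_l/x_l^*)^+$. This bounds the first term in the theorem.

*TSLS.* By (6) and Lemma 1(e), $\mathbb E\min(Y_\infty,\bar\beta)\ge\bar\beta-o(1)$. Proposition 2 then gives $\limsup_L\mathbb E(Y-\bar\beta)^+=o(1)$, and so $\limsup_L\mathbb E[Y;Y>2B]=o(1)$. We have $x_l^*T_l\le CY$ in the finite systems and $x^*T(0)\le Z$ in the limit. Hence
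$$\limsup_L\frac1L\sum_l\mathbb E(x_l^*\overline T_l-1)^+=o(1).$$
By stationarity, $\Pr\{\overline T_l=i\}$ is nonincreasing in $i$. Together with (1), this gives, for every $\delta>0$,
$$2-\frac{\mu_l}{x_l^*}-x_l^*\ \le\ 2x_l^*\mathbb E[\overline T_l]\ \le\ 1+\delta+2\Big(1+\frac1\delta\Big)\mathbb E(x_l^*\overline T_l-1)^+.$$
Letting $\delta\to0$ slowly with $g$ bounds the second term. ∎

## V. Conclusion

In large multi-cell networks with Bernoulli arrivals and non-degenerate ON-OFF fading, the unmodified RSG Algorithm serves almost every link almost periodically. With suitable weights it is asymptotically optimal, including under asymmetric traffic. For any fixed accuracy, the mean backlog per link stays bounded as the network grows.

The theorem takes $L\to\infty$ before $\gamma L\to\infty$, and it gives no rate in $L$. It does not cover fixed $\gamma$, multi-rate fading, or networks that violate Assumption 1, such as non-fading switches. We leave these cases open.

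## Appendix A: Proof of Proposition 1

For a cyclic word $z\in\{1,\dots,m\}^{\mathbb Z_P}$, let $E_z=\{j:z_j=1,\ z_{j+1}=2\}$. The cells are the words with $E_z\ne\emptyset$. The feasible sets are the subsets of the sets $S_j=\{z:j\in E_z\}$, each of which has size $s=m^{P-2}$. Let $\lambda_l=1/(2nP)$.

Put $a_z=\min\{i\ge1:-i\in E_z\}$ and $\Sigma_j=\sum_{z\in S_j}a_z$. We claim that
$$\Sigma_j\le\Sigma_0-s\qquad(1\le j\le P-1).\tag{7}$$
No $E_z$ contains two adjacent points, so rotating the words gives $\Sigma_1=\Sigma_0-s$. Let $F_i$ be the probability that $i+1$ independent uniform letters avoid the pattern 12. For $1\le j\le P-2$ and $i=P-2-j$, summing the tail probabilities of $a_z$ gives
$$\Sigma_j/s=F_0+\dots+F_{i-1}+2F_i.$$
This is nondecreasing in $i$, because $F_i\ge(1-1/m)F_{i-1}$. Also $\Sigma_{P-1}=s\le\Sigma_{P-2}$. This proves (7).

Consider the periodic schedule whose $j$th round uses $S_j$ for $n$ slots and serves the links of each active cell in a fixed order. Each service empties its queue, so all weights are the same multiple of the TSLS.

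In any slot of round 0, this schedule picks the oldest link of each cell in $S_0$, with total TSLS $n\Sigma_0-s$. Every link of a cell $z$ has TSLS at most $na_z+n-2$. By (7), any schedule within another $S_j$ has total at most $n\Sigma_0-2s$. By symmetry, the same holds in every round. The periodic schedule, with a uniform phase, is therefore a steady state of the RSG Algorithm.

In this steady state, the mean TSLS in cell $z$ is $\frac n{2P}\sum d^2-\frac12$, where $d$ ranges over the cyclic gaps of $E_z$. For comparison, cycle through $S_0,\dots,S_{P-1}$ one slot at a time, with round robin inside each cell. This policy is stabilizing, and its mean TSLS in cell $z$ is $nP/(2|E_z|)+O(P)$.

In an i.i.d. uniform sequence, the gaps between occurrences of 12 have mean $m^2$ and second moment $2m^4-3m^2$. So, for uniform $z$ and $P\to\infty$, we have $P^{-1}\sum d^2\to2m^2-3$ in probability. Also $\mathbb E[P/|E_z|]\to m^2$, by exponential concentration of $|E_z|$. The ratio of the two totals therefore has lower limit at least $2-3/m^2$. Choose $m$, then $P$, then $n$ large. ∎

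## Appendix B: Proof of Proposition 2

Let $\hat w_k$ be the $\lceil\sqrt L\rceil$th largest weight in cell $k$. Call a slot *good* if, in every cell, one of the $\lceil\sqrt L\rceil$ heaviest links has $G_l=1$. A slot fails to be good with probability at most $K(1-1/B)^{\sqrt L}$.

Let $\Omega=\mathbb E[\sum_lw_lU_l\mid Q,T]$. Then $\Omega\ge cW$, and $\Omega\ge(1-o(1))h(\hat w)$ as $L\to\infty$. By Assumption 2,
$$\sum_l\lambda_lw_l\le\frac{h(\hat w)}{1+1/B}+\frac{CW}{\sqrt L}\le(1-c)\Omega$$
for large $L$. Hence $Y\ge cW$.

The function $\sum_l\beta_l(T_l/L+\kappa_lQ_l^2/2)$ has drift at most $\bar\beta+C/g-Y$. Foster's criterion gives a stationary distribution. If a nonnegative function has drift at most $a-f$ with $f\ge0$, then every stationary distribution has $\mathbb E[f]\le a$; apply [15, Theorem 14.3.7] to each recurrent class. This gives the bound on $\mathbb E[Y]$. Finally, $Q_l\le BgW$. ∎

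## Appendix C: Proof of Lemma 1

Give point measures the vague topology, and record queue lengths at rational times. A uniformly chosen link has on average at most $B$ arrivals and $K$ services per unit time. By Proposition 2, its weight and its total served weight per unit time have bounded means. Hence $\mathcal M_L$ is tight.

Let $\mathcal N_L$ put mass $1/L$, for each slot, on the tuple formed by the time, the value of $H$, the set of served cells and the served weights. These measures are tight for the same reasons.

Pass to a subsequence and use a Skorokhod representation. Then both measures, a uniformly chosen record, and the values of $(Y,W)$ at integer times converge almost surely. We may also assume that each bounded window eventually contains only good slots. Shift invariance passes to the limit.

*(a)* Fix a rational time. Multiply a bounded continuous function of a link's label and past by a centered bounded continuous function of its later arrivals. Given the past of the system, these products are independent across links, so their average has variance $O(1/L)$. A countable determining family of test functions and the Poisson limit theorem give (a).

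*(b)* By Fatou's lemma, the service intensity of each cell under $\mathcal M$ is at most one. Thus arrivals and services of the tagged link almost surely avoid any null set determined by $\mathcal M$.

The TSLS values within a cell are distinct, so $\hat w_k\ge c$ and $p_k\ge c$. In a good slot, a served link has weight at least $\hat w_k$. In a fixed window, a link is therefore served only boundedly often with an empty queue. Its other services number at most its initial queue, which is at most $BgW$, plus its arrivals. The service counts are thus uniformly integrable under $\mathcal M_L$, in probability.

Consequently, the mean measure of marked services under $\mathcal M$ equals the corresponding marginal of $\mathcal N=\lim\mathcal N_L$. Under $\mathcal N$, the vector $H$ has its given law at almost every time. In a good slot the set of served cells is maximal, so Assumption 1 gives $r_k\ge c_0$.

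*(c)* Suppose that $p_k(t)>a$. Then a positive $\mathcal M$-mass of records in cell $k$ has no event, and has weight above $a$, throughout some closed neighborhood of $t$. This is an open condition on records. Hence $p_k$ is lower semicontinuous, and
$$\liminf_L\hat w_k[t_L]\ge p_k(t)\qquad\text{whenever }t_L/L\to t.\tag{8}$$
This shows that $\mathbb E[p_k(0)]\le C$ and that served weights are at least the threshold.

The tagged record lies in the support of $\mathcal M$. At a time $t$ that is not one of its events, nearby records have nearly the same weight, so $w(t)\le p_k(t)$. Its event times are almost surely points of approximate continuity of $p_k$, so $w(t\pm)\le p_k(t)$ there too.

The expected number of services in a fixed window that are followed within time $\delta$ by an arrival is $O(\delta)$. So an arrival counts first when the two coincide in the limit. A second service at the same instant would have weight at most $\beta\kappa Q(t-)<w(t-)\le p_k(t)$, which is impossible.

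*(d)* By (8) and Definition 1, $\mathcal N$-almost everywhere the total served weight is at least the largest $p(t)$-weight of a feasible set of ON cells. By (c), a service that does not coincide with an arrival has weight exactly $p_k(t)$. The served set is therefore $p(t)$-optimal unless it includes a service that coincides with an arrival. Replacing the non-optimal sets by optimal ones proves (d).

*(e)* Use $\Omega\ge(1-o(1))h(\hat w)$, (8), and the bound $\beta_l\kappa_lQ_l\le W$. They give $Y_\infty\ge h(p(0))-\mathcal M[\lambda\beta\kappa Q(0)]$. Finally, $h(p(0))\ge\mathcal M[x^*p_k(0)]$ and $\lambda\le x^*$. ∎

## Appendix D: Proof of Lemma 2

Let $s_0=c_0/(2B^2)$. Fix $u$ with $p_k(u)<\infty$, and put $\ell(v)=p_k(u)+B(v-u)+\Delta$. For $v\in[u,u+s_0]$, let $N(v)$ be the $\mathcal M$-integral over cell $k$ of
$$\big\lceil(w(v)-\ell(v))^+/(\beta\kappa)\big\rceil.$$

This integer is zero at $u$ and does not increase between events. It is still zero after a link's first arrival following $u$. Each later arrival raises it by at most one, and such arrivals have intensity at most $B^2s_0=c_0/2$.

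When $N(v)>0$ we have $p_k(v)>\ell(v)$. Every service in the cell then lowers the integer by at least one, because the weight falls by at least $\beta\kappa$ or to zero. Hence
$$N(v')-N(v)\le\int_v^{v'}\Big(\frac{c_0}2-c_0\mathbf 1\{N(s)>0\}\Big)ds,$$
which forces $N\equiv0$. So $p_k\le\ell$ on $[u,u+s_0]$.

Iterating gives $p_k(t)\le p_k(u)+(B+\Delta/s_0)(t-u)+\Delta$ for all $t\ge u$. This proves the lemma once $\Delta\le s_0$. ∎

## Appendix E: Proof of Lemma 3

We drop the cell index.

**Step 1: Slopes of the threshold.** For $u\in[-\infty,\infty)$ and $t>u$, let
$$p^u(t)=\min_{u\le v\le t}\{p(v)+b(t-v)\},\qquad E_u=\{t>u:p(t)=p^u(t)\}.$$
Thus $p^{-\infty}=\underline p$. Each $p^u(t)-bt$ is nonincreasing, and two such functions have the same derivative almost everywhere on the set where they agree.

Using rational $u$ and $u=-\infty$, we can therefore define $p'(t)$, for almost every $t\in\bigcup_uE_u$, as the common derivative of the $p^u$ with $t\in E_u$. At these times put
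$$J(t)=1-p'(t)/\beta,\qquad V(t)=\sup\{t-u:t\in E_u\}.$$

At a service time $t$ that is not an arrival time, $w(t-)=p(t)$, and $p\ge w$ just before $t$. So $J(t)$ is almost surely defined and nonnegative. At an ordinary service, $J=1+y/\beta$.

By lower semicontinuity, $O$ is open, and on each of its components $(e,e')$ we have $\underline p(t)=p(e)+b(t-e)$. If $t\in(e,e')\cap E_u$, then $u>e$. On $[u,e')$, the function $p^u(t)-bt$ decreases by at most $p(u)-\underline p(u)\le\Delta$. Hence $\int_{O\cap E_u}(b-p')\,dt\le\Delta$ for every $u$. Integrating over $u$ and using stationarity gives
$$\mathbb E\int_{O\cap[0,1]}(b-p')V\,dt\le\Delta.\tag{9}$$

**Step 2: Exceptional services.** We divide these into three types:

- *Type 1:* the service coincides with an arrival.
- *Type 2:* it does not, but an arrival occurred strictly after the previous service.
- *Type 3:* all other exceptional services.

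Types 2 and 3 occur in $O$. Since $r_k\le1$, (9) gives
$$\mathbb E\sum_{\text{types 2, 3 in }[0,1]}gJV\le C.\tag{10}$$
We also claim that
$$\mathbb E\sum_{\text{type 3 in }[0,1]}V^{-1/2}\le C.\tag{11}$$

To see this, let $\chi(v)=w(v)/\beta-v$, which is $\kappa Q(v)$ minus the last service time. It is constant between events. It rises by $\kappa$ at an arrival, and falls by more than $\kappa$ at a service of a nonempty queue.

Take a type 3 service at $t\in(e,e')$. Since $p(t)>p(e)+b(t-e)$, we have $\chi(e+)<\chi(t-)$. Let $u$ be the last time before $t$ with $\chi(u-)<\chi(t-)$. Then $u$ is an arrival without a service, and $\chi(t-)\le\chi(u-)+\kappa$. Also $\chi\ge\chi(t-)$ on $(u,t)$, so $V(t)\ge t-u$.

We have $Q(t-)>Q(u-)$, so the service at $t$ takes $\chi$ below $\chi(u-)$. No later service can then have the same $u$. The previous service lies in $(u,t)$, and it would also have taken $\chi$ below $\chi(u-)$ had there been no arrival in $(u,t)$. Hence $V(t)$ is at least the gap from $u$ to the next arrival. These gaps are exponential, and (11) follows.

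Finally, there are almost surely infinitely many type 1 services after time 0. This is clear if all services have type 1. Otherwise, approximate continuity of $p$ at some other service shows that $\{v:w(v-)>p(v)-\beta\kappa\}$ has positive measure. By stationarity and Poincaré recurrence, this set has infinite measure in $[0,\infty)$. By Lemma 1(a) it contains infinitely many arrivals, and by Lemma 1(c) each of them triggers a service.

**Step 3: Order preservation.** Fix $\mathcal M$, the label, an initial queue length $q$, an integer $n\ge0$, and a set of arrival times on the whole line with counting function $A$. Put $\Lambda(v)=v+\kappa A(v)$. For $t_0<\dots<t_n$, define
$$d_0=A(t_0)-q,\qquad d_j=\min\{d_{j-1}+1,A(t_j)\},\qquad z_j=t_j+\kappa d_j.$$
A link that is left with $q$ packets at $t_0$ and is served at these times has weight $\beta(\Lambda(v)-z_{j-1})$ for $v\in(t_{j-1},t_j)$.

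Call the sequence *admissible* if, for each $j\ge1$, the time $t_j$ is not an arrival, $J(t_j)\ge0$ is defined, and
$$\Lambda(v)-p(v)/\beta\le z_{j-1}$$
for all non-arrival times $v\in(t_{j-1},t_j]$, with equality at $t_j$. By Lemma 1(c), any run of actual services after $t_0$ that contains no type 1 service is admissible.

Take two admissible sequences with $t_0<t_0'$. We claim that $t_j<t_j'$ and $d_j\le d_j'$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then $z_{j-1}<z'_{j-1}$. Were $t_j'\le t_j$, the first sequence would violate its inequality at $v=t_j'$. So $t_j<t_j'$, and $d_j\le d_j'$ follows.

If one starting point has two admissible sequences, they enclose an interval at some step $j$. For a given $j$, such intervals are disjoint for different starting points. So only countably many starting points have more than one sequence, and we discard them. On the remaining points that have an admissible sequence, $t_n$ and $z_n$ are strictly increasing functions of $t_0$.

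Partition these points into countably many pieces, according to the integers $A(t_j)$ and a choice of rationals $u_j$ with $t_j\in E_{u_j}$. On each piece,
$$t_{j-1}=t_j-p^{u_j}(t_j)/\beta+\text{constant},\qquad z_n=t_n+\text{constant}.$$
So $t_0$ is a function of $t_n$ with derivative $\Pi=\prod_{j=1}^nJ(t_j)$ at every relevant point.

The change-of-variables formula holds for an injective map on any Borel set of points where it is differentiable [16, 3.1.8 and 3.2.5]. The pieces have disjoint images. Hence, for every Borel $f\ge0$,
$$\int\frac{f(t_n)}\Pi\,dt_0\le\int f,\qquad\int\frac{f(z_n)}\Pi\,dt_0\le\int f.\tag{12}$$
The starting points with $\Pi=0$ form a null set.

**Step 4: One cycle.** Cut the history of the tagged link at its services of types 1 and 2. Consider a cycle from a cut $t_0$ to the next cut $t'$, with post-service queue lengths $q$ and $q'$. Let $n$ be the number of services in $(t_0,t']$ that are not of type 1, and let $\Pi$ be the product of $J$ over them.

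Let $\pi(i)=1/(4(1+|i|)^2)$, so that $\sum_{i\in\mathbb Z}\pi(i)\le1$. Give the cycle the score
$$R=\frac{\pi(n)\,\pi(q'-q)}{2\,\Gamma\,\Pi},\qquad\Gamma=\begin{cases}\lambda\kappa,&t'\text{ has type 1},\\ \lambda V(t'),&t'\text{ has type 2}.\end{cases}$$

Keep $\mathcal M$ and the label fixed. Start a cycle at $(t_0,q)$, and let $\mathbb E_A$ average over a Poisson arrival process. We claim that, for $f\ge0$ and each integer $i$,
$$\int\mathbb E_A\big[R\,f(t')\,\mathbf 1\{q'=i\}\big]\,dt_0\le\pi(i-q)\int f.\tag{13}$$
This holds even if the integrand is summed over all continuations consistent with Lemma 1(c). To prove it, use one Poisson process on the whole line for all $t_0$, and fix $n$.

If the cycle ends with type 1 at an arrival $v$, then Lemma 1(c) puts $z_n$ in the interval of length $\kappa$ whose right endpoint is $\Lambda(v)-p(v)/\beta$. By the second inequality in (12), the integral of $f(t')/\Pi$ over such cycles is at most $\kappa\sum_{\text{arrivals }v}f(v)$. This has mean $\lambda\kappa\int f$.

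If the cycle ends with type 2, then $t'=t_n$. The weight is linear and at most $p$ from the last arrival to $t'$, so $[t'-V(t'),t')$ contains an arrival. Apply the first inequality in (12) to
$$t\mapsto\frac{f(t)}{\lambda V(t)}\,\mathbf 1\{t\in O\text{ and }[t-V(t),t)\text{ contains an arrival}\}.$$
The integral of this function has mean at most $\int f$.

Summing over the two endings and over $n$ proves (13).

**Step 5: Many cycles.** Let $\tau_0$ be the first type 1 service after time 0, and let $\tau_1,\tau_2,\dots$ be the subsequent cuts. Denote their post-service queue lengths by $q_0,q_1,\dots$ and the cycle scores by $R_1,R_2,\dots$.

Given $\mathcal M$ and the label, each $\tau_N$ is a stopping time, and $\tau_0$ has a density of at most $\lambda$. By Lemma 1(a), (13) and induction on $N$,
$$\mathbb E\big[R_1\cdots R_N\,f(\tau_N)\,\mathbf 1\{q_0=q,\ q_N=i\}\mid\mathcal M,\xi\big]\le\lambda\,\pi^{*N}(i-q)\int f,$$
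where $\pi^{*N}$ is the $N$-fold convolution. Take $f(t)=1/(1+t^2)$, sum over $i$, and then sum over $N$ with weights $N^{-2}$. Almost surely,
$$R_1\cdots R_N=O\big(N^2(1+\tau_N^2)\big).$$
In particular $J>0$ at every later service that is not of type 1, and hence at all such services by stationarity. Cuts have finite intensity, so
$$\liminf_{N\to\infty}\frac1{\tau_N}\sum_{i=1}^N\log\frac1{R_i}\ge0.\tag{14}$$

We now distribute $\log(1/R_i)$ among the services of the cycle. Each service that is not of type 1 is charged $\log J$, and the final cut is charged the remaining terms. For an exceptional service, define
$$X=2+gJV\,\mathbf 1_{\text{types 2, 3}}+V^{-1/2}\,\mathbf 1_{\text{type 3}}+(n+|q'-q|)\,\mathbf 1_{\text{types 1, 2}}.$$
Its total charge is at most $-\log g+C\log X$. This follows from $\lambda\kappa\le C/g$ for type 1, from $\Gamma J=\lambda JV$ for type 2, and from $J=(JV)/V$ for type 3.

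The sum of $n+|q'-q|$ over cycles is at most the number of arrivals plus twice the number of services. With (10) and (11), this shows that the expected sum of $X$ per unit time is at most $C$. Since $\log X\le2\sqrt X$, Cauchy–Schwarz bounds the expected sum of $\log X$ per unit time by $C\sqrt\eta$.

The positive parts of the ordinary charges are integrable, since $\mathbb E|y|\le2b$ as in the proof of Lemma 4 (that estimate does not use the present lemma). By Birkhoff's theorem and (14), the expected charge per unit time is nonnegative conditionally on the invariant $\sigma$-field. The label is invariant, so we may multiply by $\beta$ and take expectations. This gives
$$0\le\mathbb E\sum_{\text{ordinary }t\in[0,1]}\beta\log J(t)-\frac{\eta\log g}B+C\sqrt\eta,$$
which proves the lemma. ∎

## References

[1] B. Li, R. Li, and A. Eryilmaz, "Throughput-optimal scheduling design with regular service guarantees in wireless networks," arXiv:1405.0625, 2014.

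[2] B. Li, R. Li, and A. Eryilmaz, "Wireless scheduling design for optimizing both service regularity and mean delay in heavy-traffic regimes," *IEEE/ACM Trans. Netw.*, vol. 24, no. 3, 2016.

[3] B. Li, A. Eryilmaz, and R. Srikant, "Emulating round-robin for serving dynamic flows over wireless fading channels," in *Proc. ACM MobiHoc*, 2020.

[4] I. Kadota, A. Sinha, and E. Modiano, "Optimizing age of information in wireless networks with throughput constraints," in *Proc. IEEE INFOCOM*, 2018.

[5] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *Proc. ACM MobiHoc*, 2019.

[6] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467, 2018.

[7] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," arXiv:1803.06471, 2018.

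[8] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," arXiv:2001.03096, 2020.

[9] S. Kriouile, M. Assaad, and A. Maatouk, "On the global optimality of Whittle's index policy for minimizing the age of information," arXiv:2102.02528, 2021.

[10] Z. Jiang, "Analyzing age of information in multiaccess networks by fluid limits," arXiv:2012.13663, 2020.

[11] R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[12] H. Crauel, "Extremal exponents of random dynamical systems do not vanish," *J. Dynam. Differential Equations*, vol. 2, 1990.

[13] D. Malicet, "Random walks on Homeo($S^1$)," *Comm. Math. Phys.*, vol. 356, 2017.

[14] A.-S. Sznitman, "Topics in propagation of chaos," in *Lecture Notes in Mathematics*, vol. 1464. Springer, 1991.

[15] S. Meyn and R. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

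[16] H. Federer, *Geometric Measure Theory*. Springer, 1969.
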